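\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=33mm]{geometry}

\newcommand{\cH}{{\mathcal H}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\sv}{{\mathsf s}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\osc}{osc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumptions}[theorem]{Assumptions}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Weyl laws and memory of the inputs]{Weyl laws for the optimally controlled heat equation with memory of the boundary inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

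\begin{abstract}
We consider the finite horizon linear quadratic problem, with full observation, for the heat equation in a smooth bounded domain of $\mathbb R^d$, $d\ge2$. The Dirichlet datum is $u+k*u$, where $u$ is the control and $k$ is a scalar $L^2$ kernel. We ask whether the optimal evolution retains parabolic smoothing, as measured by singular values, and show that this fails on a set of times of positive measure for every $k\neq0$. At each Lebesgue point $t$ of $k$, the $j$-th singular value of the map from the initial datum to the optimal state, multiplied by $j^{3/(d-1)}$, converges to an explicit multiple of $|k(t)|$. Similar laws hold for the optimal control and for the increments of the Riccati operator. Outside the support of $k$ we obtain a hierarchy of Weyl laws, which shows that smoothing can be lost before the memory starts to act. Finally, no locally bounded feedback of the present state alone is optimal if $k\ne0$ vanishes near the origin, or if $k$ is positive, of class $C^2$ and not an exponential.
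\end{abstract}

\maketitle

\section{Introduction and main result}

In the linear quadratic (LQ) problem for a parabolic equation, the optimal states are generated by an evolution operator which is itself of parabolic type \cite{LT}. In a bounded domain one therefore expects that, after any positive time, very few features of the initial datum still matter. The purpose of this article is to find out what becomes of this property when the equation remembers its past inputs. Our model is
\begin{equation}\label{e:pde}
\begin{cases}
w_t=\Delta w & \text{in } (0,T)\times\Omega,\\
w(t)=u(t)+\displaystyle\int_0^t k(t-r)u(r)\,dr & \text{on } (0,T)\times\Gamma,\quad \Gamma=\partial\Omega,\\
w(0)=x & \text{in }\Omega .
\end{cases}
\end{equation}

A Riccati theory for equations with finite memory was initiated in finite dimensions by Pandolfi \cite{Pa} and developed in Hilbert spaces by Acquistapace and Bucci \cite{AB1,AB2,AB3}. The last of these works allows unbounded control operators and covers \eqref{e:pde}. It proves that the optimal pair $(\hat u,\hat w)$ is continuous in time and that
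\begin{equation}\label{e:feedback}
\hat u(t)=-\big[B^*P_0(t)+P_1(t,t)^*\big]\hat w(t)-\int_0^t\big[B^*P_1(t,r)+P_2(t,r,t)\big]\hat u(r)\,dr ,
\end{equation}
where $B$ is the control operator and $P_0,P_1,P_2$ solve a coupled system of quadratic equations. Two questions about these objects do not seem to have been raised.

\begin{itemize}
\item How fast do the singular values of $x\mapsto\hat w(t)$, of $x\mapsto\hat u(t)$ and of the increments of $P_0$ decay?
\item Is the integral in \eqref{e:feedback} needed, or could a different gain, acting on $\hat w(t)$ alone, produce the same control?
\end{itemize}

The second question is a genuine one. When the state space has finite dimension, the map $x\mapsto \hat w(t)$ is invertible for small $t$, so such a gain exists for small $t$ whatever the kernel.

We answer the first question by Weyl laws with explicit constants, valid for every $k\in L^2(0,T)$, and the second for two broad classes of kernels. The mechanism is as follows. A datum that oscillates along $\Gamma$ at frequency $1/h$ dies out in a time of order $h^2$. The control spent on it is thus almost an impulse, which the memory replays at time $t$ with amplitude $k(t)$. The optimal control anticipates this echo and works against it, and its action is replayed in turn. Each such round trip costs one power of $h$.

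We close this introductory part with the nearest earlier results. When the memory acts on the \emph{state}, Wang, Zhang and Zuazua \cite{WZZ} showed that the uncontrolled flow has a component which gains only finitely many derivatives and whose coefficient is the kernel at the current time. Souza and Vanlaere \cite{SV} have extended this to kernels depending on the space variable. The idea that the kernel replays the initial layer comes from these works. In \eqref{e:pde}, however, the uncontrolled flow is the heat semigroup. The effect is created by the control, it lives on the boundary (whence the dimension $d-1$), and it is not causal. For memoryless analytic systems with finitely many outputs, Opmeer \cite{Op} and Stillfjord \cite{St} proved bounds of the form $e^{-c\sqrt j}$ for the singular values of Gramians and Riccati operators. Lemma~\ref{l:subspaces} adapts their idea of approximating an analytic semigroup by few functions of time. The principal part of our optimal evolution is a singular Green operator, a class whose spectral asymptotics are due to Grubb \cite{Gr}. We know of no previous spectral asymptotics for the optimal evolution or the Riccati operators of a system with memory.

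\subsection{Setup}

\begin{assumptions}\label{a:main}
\leavevmode
\begin{itemize}
\item[A1.] $\Omega\subset\mathbb R^d$ is a bounded domain with $C^\infty$ boundary $\Gamma$, and $d\ge2$.
\item[A2.] $0<T<\infty$, and $k\in L^2(0,T)$ is complex valued.
\end{itemize}
\end{assumptions}

Let $\cH=L^2(\Omega)$ and $U=L^2(\Gamma)$. Both norms are written $\|\cdot\|$, and $\|\cdot\|_q$ is the norm of $H^q(\Gamma)$. Let $A$ be the Dirichlet Laplacian, $D$ the harmonic extension and $B=-AD$, so that $B^*=-\partial_\nu$ on $\cD(A)$. Put
\[
Lv(t)=\int_0^te^{A(t-r)}Bv(r)\,dr,\qquad Kf(t)=\int_0^tk(t-r)f(r)\,dr,\qquad M=I+K .
\]
The operators $K$ and $M$ act on scalar and on vector valued functions, and
$K^*f(t)=\int_t^T\overline{k(r-t)}f(r)\,dr$. The mild solution of \eqref{e:pde} is $w=e^{A\cdot}x+LMu$.

\begin{problem}\label{p:lq}
For $x\in\cH$, minimize $\int_0^T(\|w(t)\|^2+\|u(t)\|^2)\,dt$ over $u\in L^2(0,T;U)$.
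\end{problem}

We write the unique optimal pair as
\[
\hat w(t)=Z(t)x,\qquad \hat u(t)=\psi(t)x .
\]
These are the operators $Z_1(t,0)$ and $\psi_1(t,0)$ of \cite{AB3}. The number $(P_0(s)x,x)$ is the optimal cost on $[s,T]$ with null input history. By time invariance, it is the minimum in Problem~\ref{p:lq} with horizon $T-s$.

\subsection{Main results}
Let $\sv_1(X)\ge\sv_2(X)\ge\dots$ be the singular values of an operator $X$. We compare them with
\[
\sigma_j=2\pi\Big(\frac{j}{v_{d-1}|\Gamma|}\Big)^{1/(d-1)},
\]
where $v_{d-1}$ is the volume of the unit ball of $\mathbb R^{d-1}$. Fix a finite representative of $k$ which vanishes off the essential support $\supp k\subset[0,T]$. A point $t$ is a Lebesgue point if the mean of $|k-k(t)|$ over $(t-r,t+r)$ tends to $0$ with $r$. Define the iterated kernels
\begin{equation}\label{e:kappa}
\kappa_0=k,\qquad \kappa_l=M^*\kappa_{l-1}\ \ (l\text{ odd}),\qquad \kappa_l=M\kappa_{l-1}\ \ (l\ge2\text{ even}).
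\end{equation}
Each $\kappa_l-k$ is continuous on $[0,T]$, and $\kappa_1(t)=k(t)+\int_t^T\overline{k(r-t)}k(r)\,dr$. With $I_k=\{0\}\cup\supp k$, define the increasing compact sets
\[
\Sigma_{-2}=\Sigma_{-1}=\{0\},\qquad \Sigma_l=\big(\Sigma_{l-1}+(-1)^lI_k\big)\cap[0,T]\quad(l\ge0).
\]

\begin{theorem}[Main results]\label{t:main}
Under Assumptions~\ref{a:main}, the following statements hold.
\begin{enumerate}
\item[\textbf{S1.}] At every Lebesgue point $t\in(0,T)$ of $k$,
\[
\lim_{j\to\infty}\sigma_j^{3}\,\sv_j(Z(t))=\frac{|k(t)|}{8\sqrt2},\qquad
\lim_{j\to\infty}\sigma_j^{7/2}\,\sv_j(\psi(t))=\frac{|\kappa_1(t)|}{16}.
\]

\item[\textbf{S2.}] Let $l\ge2$ and $t\in(0,T)\setminus\Sigma_{l-2}$. Let $X=Z(t)$ if $l$ is even and $X=\psi(t)$ if $l$ is odd. Then
\begin{equation}\label{e:weyl}
\lim_{j\to\infty}\sigma_j^{3+l/2}\,\sv_j(X)=2^{-(7+l)/2}\,|\kappa_l(t)| .
\end{equation}
In particular, if $t\in(0,T)$ lies in no $\Sigma_l$, the singular values of $Z(t)$ and $\psi(t)$ decay faster than any power of $j$.

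\item[\textbf{S3.}] For all $0\le s<s'<T$, the nonnegative operator $P_0(s)-P_0(s')$ satisfies
\[
\lim_{j\to\infty}\sigma_j^{6}\,\sv_j\big(P_0(s)-P_0(s')\big)=\frac1{128}\int_{T-s'}^{T-s}|k(r)|^2\,dr .
\]

\item[\textbf{S4.}] Let $t\in(0,T)$, and assume one of the following:
\begin{itemize}
\item[(i)] $t\notin\supp k$ and $\kappa_1(t)\neq0$;
\item[(ii)] $k\in C^2([0,T])$ and
$W(t):=\int_t^T\overline{k(r-t)}\,\big[k'(t)k(r)-k(t)k'(r)\big]dr\ne0$.
\end{itemize}
Then no map $F\colon\cH\to U$ that is bounded near $0$, linear or not, satisfies $\hat u(t)=F(\hat w(t))$ for all $x\in\cH$. Condition \textup{(i)} holds for all small $t$ if $k\neq0$ vanishes near $0$. Condition \textup{(ii)} holds on a nonempty open set of times if $k\in C^2([0,T])$ is strictly positive and not of the form $ce^{\mu t}$.
\end{enumerate}
\end{theorem}

For $k=0$, statement S2 gives rapid decay at every $t\in(0,T)$. The next corollary shows how exceptional this case is.

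\begin{corollary}\label{c:main}
Let Assumptions~\ref{a:main} hold, with $k\neq0$.
\begin{enumerate}
\item[(a)] There is a set of times $t$ of positive measure with the following property: for all $x$ outside a meagre subset of $\cH$ (depending on $t$), $\hat u(t)$ belongs to no space $H^q(\Gamma)$ with $q>7/2$.

\item[(b)] Suppose that $k$ vanishes near $0$, and let $P^\circ$ be the Riccati operator for $k=0$. Then $P_0(0)-P^\circ(0)$ has infinitely many positive eigenvalues $\mu_1\ge\mu_2\ge\dots$, and $\sigma_j^6\mu_j\to\|k\|_{L^2}^2/128$. Thus a delayed memory raises the optimal cost of some data, whatever its sign.

\item[(c)] Suppose that $k>0$ on $(a,b)$ and $k=0$ elsewhere, where $a<b\le T<2a$. For $T-a<t<a$, the sequence $\sv_j(Z(t))$ decays faster than any power of $j$. For almost every other $t$, the sequence $\sigma_j^{3+n(t)}\sv_j(Z(t))$ has a finite positive limit, where
\[
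n(t)=\Big\lceil\frac t{b-a}\Big\rceil\quad(0<t<T-a),\qquad
n(t)=\Big\lfloor\frac{t-a}{b-a}\Big\rfloor\quad(a<t<T).
\]
\end{enumerate}
\end{corollary}

\begin{remark}
In (c) the memory term of \eqref{e:pde} vanishes identically up to time $a$. Nevertheless rapid decay is lost on $(0,T-a)$, recovered on $(T-a,a)$, and lost again afterwards.

When a limit in Theorem~\ref{t:main} is zero, the statement gives only an upper bound on the singular values. Statement S4 makes no claim about a single exponential kernel, for which $W\equiv0$. The operator valued kernels and general observations allowed in \cite{AB3} are not treated here.
\end{remark}

\subsection{An outline of the paper}
Section~\ref{s:prelim} establishes boundary estimates for the heat semigroup and constructs subspaces of controlled codimension on which all boundary data oscillate rapidly. In Section~\ref{s:weyl} we expand the optimal pair on these subspaces and prove S1 and S2. Section~\ref{s:cost} contains the proofs of S3, S4 and Corollary~\ref{c:main}. The classical results that we need are stated in the Appendix.

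\section{Preliminary regularity estimates}\label{s:prelim}

Nothing in this section depends on $k$ or $T$. For $r>0$ put
\[
E(r)=\tfrac12B^*e^{Ar}D,\qquad N_0(r)=\tfrac12D^*e^{Ar},\qquad Q=D^*D,\qquad G=\tfrac12D^*(-A)^{-1}.
\]
Each $E(r)$ is symmetric on $U$, and
\begin{equation}\label{e:integrals}
\int_{\mathbb R}E(|r|)\,dr=Q,\qquad \int_0^\infty N_0(r)\,dr=G,\qquad \int_0^\infty e^{Ar}B\,dr=D .
\end{equation}

\begin{lemma}\label{l:heat}
For $r>0$, with constants depending only on $\Omega$, $\theta$ and $q$,
\begin{align}
\|e^{Ar}Bg\|&\le Cr^{-\theta}\|g\|_{3/2-2\theta}, &&\theta>3/4,\label{e:B}\\
\|e^{Ar}Dg\|&\le Cr^{-\theta}\|g\|_{-1/2-2\theta}, &&\theta\ge0,\label{e:D}\\
\|E(r)g\|_q&\le Cr^{-\theta}\|g\|_{q+1-2\theta}, &&\theta>7/8,\ q\in\mathbb R.\label{e:E}
\end{align}
\end{lemma}

\begin{proof}
\textbf{1.} Since $\cD((-A)^\theta)\subset H^{2\theta}(\Omega)$, the trace theorem \cite{LM} shows that $B^*(-A)^{-\theta}$ is bounded from $\cH$ to $H^{2\theta-3/2}(\Gamma)$ for $\theta>3/4$. Duality and the bound $\|(-A)^\theta e^{Ar}\|\le Cr^{-\theta}$ give \eqref{e:B} and \eqref{e:D}. As $D$ is bounded from $H^{-1/2}(\Gamma)$ to $\cH$, we also obtain \eqref{e:E} on the half line $q=2\theta-3/2$, $\theta>3/4$.

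\textbf{2.} We prove \eqref{e:E} for $\theta=1$. Choose finitely many vector fields spanning the tangent spaces of $\Gamma$. Extend them smoothly to $\overline\Omega$ so that near $\Gamma$ they commute with the normal derivative. Let $f\in C^\infty(\overline\Omega)$, $\arg\zeta=\pm3\pi/4$ and $y=(\zeta-A)^{-1}f$. The spectral theorem and elliptic regularity give $\|y\|_{H^2(\Omega)}\le C\|f\|$, uniformly in $\zeta$.

If $\cX$ is a product of $n$ of the fields, then $\cX y$ vanishes on $\Gamma$ and
\[
(\zeta-\Delta)\cX y=\cX f-[\Delta,\cX]y .
\]
The commutator is a sum of terms $P\cX'$, where $P$ has order at most $2$ and $\cX'$ is a product of fewer than $n$ fields. By induction, $\|\cX y\|_{H^2(\Omega)}\le C\|f\|_{H^n(\Omega)}$. Hence $\|\partial_\nu y\|_{n+1/2}\le C\|f\|_{H^n(\Omega)}$, uniformly in $\zeta$. Take $f=Dg$ and integrate against $e^{\zeta r}$ along the two rays. This yields
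\[
\|E(r)g\|_{n+1/2}\le Cr^{-1}\|g\|_{n-1/2},\qquad n=0,1,2,\dots
\]
By symmetry and interpolation, \eqref{e:E} holds for $\theta=1$ and all real $q$.

\textbf{3.} Any pair $(q,\theta)$ with $\theta>7/8$ is the midpoint of a pair from Step 1 and a pair from Step 2. One more interpolation completes the proof.
\end{proof}

From now on $h=2^{-m}$, $m\ge1$, and limits in $h$ are taken as $h\to0$. The symbol $O(h^\infty)$ means $O(h^n)$ for every $n$. Let $\Pi_i$, $i\ge0$, be the spectral projection of $(I-\Delta_\Gamma)^{1/2}$ for the interval $[2^i,2^{i+1})$. Its rank is at most $C2^{i(d-1)}$.

\begin{lemma}\label{l:subspaces}
There are closed subspaces $\cH_h\subset\cH$, of codimension at most $Ch^{1-d}$, such that for all $q,\theta\ge0$
\begin{equation}\label{e:N}
\|N_0(r)x\|_{-q}\le C_{q,\theta}\,h^{q+1/2}(r/h^2)^{-\theta}\|x\|,\qquad x\in\cH_h,\ r>0 .
\end{equation}
Moreover $\|e^{At}|_{\cH_h}\|=O(h^\infty)$ for each $t>0$.
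\end{lemma}

\begin{proof}
Fix $i\ge0$ and $n\ge1$, and put $r_\nu=4^{-i}(5/4)^\nu$. Let $V_{i,n}$ be the span of $D\Pi_iU$ and of the spaces $A^\mu e^{Ar_\nu}D\Pi_iU$ with $0\le\mu<n$ and $-n\le\nu<n$. We claim that for every unit vector $g\in\Pi_iU$ and every $r>0$,
\begin{equation}\label{e:dist}
\operatorname{dist}(e^{Ar}Dg,V_{i,n})\le C2^{-i/2}(4/5)^{n/5}.
\end{equation}
For $r\ge r_n$ this follows from \eqref{e:D} with $\theta=1$. For $r\le r_{-n}$, integrating \eqref{e:B} with $\theta=4/5$ gives $\|e^{Ar}Dg-Dg\|\le C2^{-i/2}(4^ir)^{1/5}$, which suffices. For $r_\nu\le r\le r_{\nu+1}$, the Taylor polynomial of degree $n-1$ of $r\mapsto e^{-\lambda r}$ at $r_\nu$ has error at most
\[
\frac{(\lambda r_\nu/4)^n}{n!}\,e^{-\lambda r_\nu}\le4^{-n},\qquad\lambda\ge0 .
\]
The spectral theorem and $\|Dg\|\le C2^{-i/2}$ then give \eqref{e:dist}.

Let $\cH_h$ be the orthogonal complement of the spaces $V_{i,(m-i)^2}$, $0\le i<m$, and of the first $h^{1-d}$ eigenfunctions of $A$. Since $d\ge2$, its codimension is at most
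\[
h^{1-d}+C\sum_{i<m}(m-i)^42^{i(d-1)}\le Ch^{1-d}.
\]
The last assertion holds because the $j$-th eigenvalue of $-A$ is at least $cj^{2/d}$. For a unit vector $x\in\cH_h$, the geometric mean of \eqref{e:dist} and of \eqref{e:D} with exponent $2\theta$ gives
\[
\|\Pi_iN_0(r)x\|\le C2^{-i/2}(4^ir)^{-\theta}(4/5)^{(m-i)_+^2/10}.
\]
For $i\ge m$ only \eqref{e:D} is needed. Multiplying by $2^{-iq}$ and summing over $i$ gives \eqref{e:N}.
\end{proof}

We restate these estimates in a form suited to iteration. For $p>3$ put
\[
\omega_h(r)=h^{-2}\min\big\{|r/h^2|^{-9/10},\,|r/h^2|^{-p}\big\}.
\]
This function is even, decreasing in $|r|$, and has a finite integral independent of $h$. Therefore
\begin{equation}\label{e:omega}
(\omega_h*\omega_h)(r)\le C\omega_h(r/2)\le C\omega_h(r).
\end{equation}
The exponent $p$ is arbitrary, and constants may depend on it.

For $g\in U$ and $\alpha\in[0,\infty]$, both depending on $h$, we write
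\[
g\prec\alpha\qquad\text{if}\qquad\|g\|_{-q}\le C_q\,h^q\alpha\ \text{ for every }q\ge0 .
\]
The constants must be independent of $h$, of the time variables, and of the unit vector $x\in\cH_h$ on which $g$ may depend. For functions of time the relation is understood pointwise. Lemma~\ref{l:heat}, with $\theta=9/10$ and $\theta=p$, gives
\begin{equation}\label{e:rule0}
g\prec\alpha\quad\Longrightarrow\quad E(r)g\prec h\,\omega_h(r)\alpha,\qquad Qg\prec h\alpha,\qquad\|e^{Ar}Bg\|\le Ch^{1/2}\omega_h(r)\alpha .
\end{equation}
For unit vectors $x\in\cH_h$, Lemma~\ref{l:subspaces} gives
\begin{equation}\label{e:rule1}
N_0(r)x\prec h^{5/2}\omega_h(r),\qquad N_0(r)x\prec h^{1/2},\qquad Gx\prec h^{5/2}.
\end{equation}

\section{Towards the Weyl laws. Proof of statements S1. and S2.}\label{s:weyl}

\subsection{The optimality condition}
Let $S=L^*L$ and $Nx=L^*(e^{A\cdot}x)$. Since $A$ is self-adjoint, integration of the semigroup gives
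\begin{align*}
Sv(t)&=\int_0^T\big[E(|t-r|)-E(2T-t-r)\big]v(r)\,dr,\\
Nx(t)&=N_0(t)x-N_0(2T-t)x .
\end{align*}
The optimal control is characterized by
\begin{equation}\label{e:opt}
(I+\cR)\hat u=-M^*Nx,\qquad \cR:=M^*SM\ge0 .
\end{equation}

\begin{lemma}\label{l:inverse}
The operator $(I+\cR)^{-1}$ is bounded on $C([0,T];U)$.
\end{lemma}

\begin{proof}
By \eqref{e:E}, the kernel of $S$ has norm at most $C|t-r|^{-9/10}$ in $\cL(U)$. The operators $M$ and $M^*$ are bounded on continuous functions and on every Lebesgue space. By Young's inequality, $\cR$ lowers the reciprocal of the Lebesgue exponent by $1/20$, so $\cR^{10}$ maps $L^2(0,T;U)$ into $C([0,T];U)$. Since $(I+\cR)^{-1}$ is a contraction on $L^2(0,T;U)$, the claim follows from
\[
(I+\cR)^{-1}=\sum_{n<10}(-\cR)^n+\cR^{10}(I+\cR)^{-1}.\qedhere
\]
\end{proof}

Let $K_+$, $M_+$ and $\kappa_l^+$ be defined as $K$, $M$ and $\kappa_l$, with $|k|$ in place of $k$, and set $\kappa^+_{-2}=\kappa^+_{-1}=0$. Then $\kappa_l^+$ increases with $l$ and vanishes outside $\Sigma_l$. Extend scalar functions on $[0,T]$ by zero, and put
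\[
J_h\phi=\omega_h*\phi,\qquad \osc_h\phi(t)=\int_{\mathbb R}\omega_h(r)\,|\phi(t-r)-\phi(t)|\,dr .
\]
Since $2T-t-r\ge|t-r|$, it follows from \eqref{e:rule0} that $f\prec\phi$ implies
\begin{equation}\label{e:rule2}
Kf\prec K_+\phi,\quad K^*f\prec K_+^*\phi,\quad Sf\prec hJ_h\phi,\quad\|Lf(t)\|\le Ch^{1/2}J_h\phi(t).
\end{equation}
For $\phi\ge0$ we also have the elementary bounds
\begin{equation}\label{e:scalar}
\begin{gathered}
J_h\omega_h\le C\omega_h,\qquad J_h\phi\le C\phi+\osc_h\phi,\\
K_+^*\omega_h\le C\omega_h,\qquad K_+\omega_h\le C|k|+\osc_hk .
\end{gathered}
\end{equation}

If $\phi$ is a scalar function and $g\prec\alpha$ is a constant vector, then
\begin{equation}\label{e:frozen}
S(\phi g)-\phi\,Qg\prec h\alpha\osc_h\phi,\qquad
\|L(\phi g)(t)-\phi(t)Dg\|\le Ch^{1/2}\alpha\osc_h\phi(t).
\end{equation}
This follows from \eqref{e:integrals} and \eqref{e:rule0}, because the reflected part of $S$ is controlled by
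\begin{align*}
\int_0^T\omega_h(2T-t-r)|\phi(r)|\,dr
&\le\int_0^T\omega_h(t-r)|\phi(r)-\phi(t)|\,dr+|\phi(t)|\int_T^{2T}\omega_h(t-r)\,dr\\
&\le\osc_h\phi(t).
\end{align*}

For the rest of this section $x$ is a unit vector of $\cH_h$. Define
\[
f_{-1}=M^*Nx,\qquad f_l=Mf_{l-1}\ \ (l\ge0\text{ even}),\qquad f_l=M^*Sf_{l-1}\ \ (l\ge1\text{ odd}).
\]
Put $X_l=f_l$ for odd $l$ and $X_l=Lf_l$ for even $l$. We have $f_{2n-1}=\cR^nf_{-1}$, and this function is $O(h^n)$ in the sup norm by \eqref{e:rule1} and \eqref{e:rule2}. Hence \eqref{e:opt} and Lemma~\ref{l:inverse} give, for every $\nu\ge1$ and uniformly on $[0,T]$,
\begin{equation}\label{e:expansion}
\begin{split}
\hat u&=\sum_{n=0}^{\nu-1}(-1)^{n+1}X_{2n-1}+O(h^\nu),\\
\hat w&=e^{A\cdot}x+\sum_{n=0}^{\nu-1}(-1)^{n+1}X_{2n}+O(h^\nu).
\end{split}
\end{equation}

\subsection{The terms of the expansion}
Fix a Lebesgue point $t_0\in(0,T)$ of $k$. It is also a Lebesgue point of every $\kappa_l$ and $\kappa_l^+$. We call a family of functions $\epsilon_h\ge0$ on $[0,T]$ \emph{negligible} if
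\[
\|\epsilon_h\|_{L^2(0,T)}+\epsilon_h(t_0)+J_h\epsilon_h(t_0)\longrightarrow0 .
\]

\begin{lemma}\label{l:negligible}
The operators $K_+$, $K_+^*$ and $J_h$ preserve negligible families. The family $K_+^*\omega_h$ is negligible. So is $\osc_h\phi$, whenever $\phi\in L^2(0,T)$ has a Lebesgue point at $t_0$.
\end{lemma}

\begin{proof}
The operators $K_+$ and $K_+^*$ are bounded from $L^2$ to the sup norm, and $J_hJ_h\epsilon_h\le CJ_h\epsilon_h$ by \eqref{e:omega}. This proves the first assertion.

Minkowski's inequality gives
\[
\|K_+^*\omega_h\|_{L^2}\le\int_0^T\omega_h(r)\|k\|_{L^2(0,r)}\,dr\to0 .
\]
The two conditions at $t_0$ follow from \eqref{e:scalar}, since $\omega_h(t_0)\to0$.

Finally, $\osc_h\phi\to0$ in $L^2$ by continuity of translations, and $\osc_h\phi(t_0)\to0$ by Lemma~\ref{l:lebesgue}. Inserting $\phi(t_0)$ in the difference and using \eqref{e:omega}, we get $J_h\osc_h\phi(t_0)\le C\osc_h\phi(t_0)$.
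\end{proof}

The principal parts of the $X_l$ involve the operators
\[
R_{2n}=DQ^nG\quad(n\ge0),\qquad R_{2n-1}=Q^nG\quad(n\ge1).
\]
Below, $\epsilon_h$ is a negligible family, independent of $x$, which may change from line to line.

\begin{proposition}\label{p:terms}
Let $l\ge0$ and $n=\lceil l/2\rceil$. Then, on $[0,T]$,
\begin{align}
e_l:=f_l-\kappa_l\,Q^nGx&\prec h^{5/2+n}\big(\omega_h+\kappa^+_{l-2}+\epsilon_h\big),\label{e:el}\\
\|X_l(t)-\kappa_l(t)R_lx\|&\le Ch^{3+l/2}\big(\omega_h+\kappa^+_{l-2}+\epsilon_h\big)(t).\label{e:Xl}
\end{align}
\end{proposition}

\begin{proof}
By \eqref{e:rule1} and Lemma~\ref{l:negligible},
\begin{equation}\label{e:first}
f_{-1}-N_0(\cdot)x=K^*Nx-N_0(2T-\cdot)x\prec h^{5/2}\epsilon_h .
\end{equation}
By \eqref{e:integrals} and \eqref{e:rule1},
\begin{equation}\label{e:echo}
K\big(N_0(\cdot)x\big)(t)-k(t)Gx=\int_0^\infty[k(t-r)-k(t)]N_0(r)x\,dr\prec h^{5/2}\osc_hk(t).
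\end{equation}
Together with $N_0(\cdot)x\prec h^{5/2}\omega_h$, these relations prove \eqref{e:el} for $l=0$.

We proceed by induction. If $l$ is odd, then
\[
e_l=M^*\big[S(\kappa_{l-1}Q^{n-1}Gx)-\kappa_{l-1}Q^nGx+Se_{l-1}\big].
\]
By \eqref{e:rule2}--\eqref{e:frozen} and Lemma~\ref{l:negligible}, the bracket is $\prec h^{5/2+n}(\omega_h+\kappa^+_{l-3}+\epsilon_h)$. Since $M_+^*\omega_h\le C\omega_h$ and $M_+^*\kappa^+_{l-3}\le\kappa^+_{l-2}$, we obtain \eqref{e:el}.

If $l\ge2$ is even, then $e_l=Me_{l-1}$. In this case we use
\[
M_+\omega_h\le\omega_h+C|k|+\osc_hk,\qquad|k|\le\kappa^+_{l-2},\qquad M_+\kappa^+_{l-3}\le\kappa^+_{l-2}.
\]
This proves \eqref{e:el} for all $l$.

For odd $l$, \eqref{e:Xl} is contained in \eqref{e:el}. For even $l$, apply $L$ and use \eqref{e:rule2}--\eqref{e:frozen}.
\end{proof}

\begin{lemma}\label{l:support}
If $l\ge-1$ and $t\in[0,T]\setminus\Sigma_l$, then $\|X_l(t)\|=O(h^\infty)$.
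\end{lemma}

\begin{proof}
Say that a family $\Phi_h\ge0$ is carried by a compact set $\Sigma$ if it is bounded in $L^1(0,T)$ and is $O(h^{2p-2})$ uniformly on each compact set $F\subset[0,T]\setminus\Sigma$. The family $\omega_h$ is carried by $\{0\}$.

Let $\Phi_h$ be carried by $\Sigma$. Then so is $J_h\Phi_h$, because for every $\delta>0$
\[
J_h\Phi_h(t)\le C\sup_{|r-t|\le\delta}\Phi_h(r)+\omega_h(\delta)\|\Phi_h\|_{L^1}.
\]
If $F$ does not meet $\Sigma+I_k$, then the compact set $F-I_k$ does not meet $\Sigma$. Hence $M_+\Phi_h$ is carried by $(\Sigma+I_k)\cap[0,T]$. Likewise $M_+^*\Phi_h$ is carried by $(\Sigma-I_k)\cap[0,T]$.

Now $f_{-1}\prec h^{5/2}\omega_h$. By \eqref{e:rule2} and induction, $\|X_l\|$ is dominated by a family carried by $\Sigma_l$. Since $p$ is arbitrary, the lemma follows.
\end{proof}

\subsection{The singular values}

\begin{lemma}\label{l:R}
For every $l\ge0$ we have $\sigma_j^{3+l/2}\sv_j(R_l)\to2^{-(7+l)/2}$.
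\end{lemma}

\begin{proof}
Since $\|Dg\|=\|Q^{1/2}g\|$, the operator $R_l$ has the same singular values as $Q^{(l+1)/2}G$. Their squares are the eigenvalues of $\frac14Q^{(l+1)/2}Q_2\,Q^{(l+1)/2}$, where $Q_2=D^*A^{-2}D$. By Proposition~\ref{p:pdo}, this is a positive injective pseudodifferential operator with principal symbol
\[
\tfrac14(2|\xi|)^{-(l+1)}\cdot\tfrac1{16}|\xi|^{-5}=2^{-7-l}|\xi|^{-6-l}.
\]
Part (b) of that proposition gives the result.
\end{proof}

By the min-max principle, $\sv_j(X)\le\|X|_{\cH_h}\|$ as soon as $j>Ch^{1-d}$. Hence, for a bounded operator $X$ defined on $\cH$ and $\beta>0$,
\begin{equation}\label{e:minmax}
\|X|_{\cH_h}\|=o(h^\beta)\quad\Longrightarrow\quad\sv_j(X)=o(\sigma_j^{-\beta}).
\end{equation}

\begin{proof}[Proof of S1 and S2]
Let $l\ge0$, and let $t_0\in(0,T)\setminus\Sigma_{l-2}$ be a Lebesgue point of $k$. For $l=0,1$ the condition $t_0\notin\Sigma_{l-2}$ is void. For $l\ge2$ it implies that $k$ vanishes near $t_0$, so that $t_0$ is automatically a Lebesgue point. Thus S1 and S2 together amount to \eqref{e:weyl} at $t_0$.

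Use \eqref{e:expansion} at $t_0$ with $\nu>3+l/2$, taking the expansion of $\hat w$ if $l$ is even and that of $\hat u$ if $l$ is odd. The term $e^{At_0}x$ and the terms $X_{l'}(t_0)$ with $l'\le l-2$ are $O(h^\infty)$, by Lemmas~\ref{l:subspaces} and~\ref{l:support}. The terms with $l'\ge l+2$ are $O(h^{4+l/2})$, by \eqref{e:Xl} and the bound $\|R_{l'}x\|\le Ch^{3+l'/2}$. Since $\kappa^+_{l-2}(t_0)=0$, estimate \eqref{e:Xl} for the remaining term gives
\[
\big\|\big(X+(-1)^{\lceil l/2\rceil}\kappa_l(t_0)R_l\big)|_{\cH_h}\big\|=o(h^{3+l/2}).
\]
We conclude by \eqref{e:minmax}, Lemma~\ref{l:R} and Lemma~\ref{l:fan}.
\end{proof}

\section{The optimal cost and the feedback law. Proof of statements S3. and S4.}\label{s:cost}

\subsection{The increments of the Riccati operator}

\begin{proof}[Proof of S3]
By time invariance we may assume $s=0$. Put $T_1=T-s'$. Let $u_1$ be the optimal control for the horizon $T_1$, extended by zero to $[0,T]$, and let $w_1$ be the corresponding state on $[0,T]$. Testing both optimality conditions with the variation $\hat u-u_1$ gives
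\[
(P_0(0)x,x)=\int_0^T\big[(\hat w,w_1)+(\hat u,u_1)\big]dt,\qquad
(P_0(s')x,x)=\int_0^{T_1}\big[(\hat w,w_1)+(\hat u,u_1)\big]dt .
\]
Therefore
\[
P_0(0)-P_0(s')=Y_1^*Y,
\]
where $Y,Y_1\colon\cH\to L^2(T_1,T;\cH)$ send $x$ to the restrictions of $\hat w$ and $w_1$.

Let $x\in\cH_h$ be a unit vector, and let $(u,w)$ be either $(\hat u,\hat w)$ or $(u_1,w_1)$. In this proof $\epsilon_h$ denotes any family tending to $0$ in $L^2(0,T)$. Apply \eqref{e:expansion} with $\nu=4$, \eqref{e:first} and \eqref{e:el} for the relevant horizon. On $[0,T]$ we obtain
\[
u=-N_0(\cdot)x+e+\rho,\qquad e\prec h^{5/2}(h\omega_h+\epsilon_h),\qquad\sup\|\rho\|=O(h^4).
\]
For $u=u_1$ this remains true on $(T_1,T]$, because there $N_0(t)x\prec h^{5/2}\omega_h(T_1)$.

The functions $K_+\omega_h$ are bounded in $L^2$. Hence \eqref{e:echo} gives
\[
M(u-\rho)+k\,Gx\prec h^{5/2}(\omega_h+\epsilon_h).
\]
Applying $L$ and using \eqref{e:rule2}--\eqref{e:frozen}, we find
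\[
\|w+k\,R_0x\|_{L^2(T_1,T;\cH)}=o(h^3).
\]

Put $Y_0x=-k(\cdot)R_0x$ on $(T_1,T)$. By \eqref{e:minmax}, the singular values of $Y-Y_0$ and $Y_1-Y_0$ are $o(\sigma_j^{-3})$. Those of $Y_0$ are $O(\sigma_j^{-3})$. By \eqref{e:fan}, the singular values of $Y_1^*Y-Y_0^*Y_0$ are $o(\sigma_j^{-6})$. Finally,
\[
Y_0^*Y_0=\|k\|^2_{L^2(T_1,T)}R_0^*R_0 ,
\]
and Lemmas~\ref{l:R} and~\ref{l:fan} complete the proof.
\end{proof}

\subsection{Feedback of the present state}
If a map $F$ as in S4 existed, then by rescaling $x$ we would get
\begin{equation}\label{e:dominated}
\|\psi(t)x\|\le C\|Z(t)x\|\qquad\text{for all }x\in\cH .
\end{equation}
We show that this inequality fails.

\begin{proof}[Proof of S4 under \textup{(i)}]
Inequality \eqref{e:dominated} implies $\sv_j(\psi(t))\le C\sv_j(Z(t))$. The right-hand side is $O(\sigma_j^{-4})$ by S2 with $l=2$, which contradicts S1.

If $k\neq0$ vanishes near $0$, then $\kappa_1$ is continuous near $0$ and $\kappa_1(0)=\|k\|^2_{L^2}>0$. So (i) holds for all small $t$.
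\end{proof}

Under (ii) we construct data whose echo cancels at time $t$, but not afterwards.

\begin{proof}[Proof of S4 under \textup{(ii)}]
In this proof the relation $\prec$ is required for all real $q$. The rules \eqref{e:rule0}, \eqref{e:rule2} and \eqref{e:frozen} remain valid, since \eqref{e:E} holds for all real $q$. Bounds involving $\omega_h$ are asserted for every $p$. We may therefore replace $\int_r^\infty\omega_h$ by $h^2\omega_h(r)$, as this only lowers $p$ by one.

\textbf{1.} \emph{Data with prescribed moments.} For smooth $g_0,g_1$ on $\Gamma$, let $x=Dg_0+(-A)^{-1}Dg_1$. With $Q_i=D^*(-A)^{-i}D$ we have
\begin{gather}
N_0(r)x=\int_r^\infty E(\tau)\big[g_0+(\tau-r)g_1\big]d\tau,\label{e:special}\\
\int_0^\infty\begin{pmatrix}1\\ r\end{pmatrix}N_0(r)x\,dr=\frac12\mathbf Q\begin{pmatrix}g_0\\ g_1\end{pmatrix},\qquad
\mathbf Q=\begin{pmatrix}Q_1&Q_2\\ Q_2&Q_3\end{pmatrix}.\notag
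\end{gather}
Multiplying $\mathbf Q$ on both sides by $\operatorname{diag}(I,I-\Delta_\Gamma)$ gives a symmetric system of order $-3$. It is elliptic by Proposition~\ref{p:pdo}, since $\frac18\cdot\frac5{128}-\frac1{16^2}>0$. It is also injective: the quadratic form of $\mathbf Q$ is $\|(-A)^{-1/2}x\|^2$, and $x=0$ forces first $g_0=x|_\Gamma=0$ and then $g_1=0$. Hence $\mathbf Q$ is an isomorphism from $H^q\times H^{q-2}$ onto $H^{q+3}\times H^{q+5}$ for every $q$.

Given $c_0\prec\alpha$ and $c_1\prec h^2\alpha$, we can therefore find $g_0\prec h^{-3}\alpha$ and $g_1\prec h^{-5}\alpha$ such that
\[
\int_0^\infty r^iN_0(r)x\,dr=-c_i,\qquad i=0,1 .
\]
By \eqref{e:special} and \eqref{e:rule0} we have $N_0(r)x\prec\alpha\min\{h^{-2},\omega_h(r)\}$. By \eqref{e:D} we have $\|e^{At}x\|=\alpha\,O(h^\infty)$.

Define the initial layer of the control by
\[
u^\flat=-\sum_{n=0}^5(-M^*S)^nM^*Nx .
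\]
Since $k$ is bounded, $K^*Nx\prec\alpha h^2\omega_h$, and so $u^\flat+N_0(\cdot)x\prec h\alpha\,\omega_h$ on $[0,T]$. Thus the moments $m_i=\int_0^Tr^iu^\flat(r)\,dr$ satisfy
\[
m_0-c_0\prec h\alpha,\qquad m_1-c_1\prec h^3\alpha .
\]
These errors obey the hypotheses on $(c_0,c_1)$ with $h\alpha$ in place of $\alpha$. As $u^\flat$ is linear in $x$, they can be corrected by the same construction.

For infinitely many $h=2^{-m}$ there is a unit vector $z\in\Pi_mU$, and then $z\prec1$. Carry out the construction with $\alpha=1,h,h^2$ in turn and add the results. We obtain a datum $x$ such that $Nx\prec h^{-2}$, $\|e^{At}x\|=O(h^\infty)$ and
\[
u^\flat\prec\omega_h,\qquad m_0-h^2k'(t)z\prec h^3,\qquad m_1-h^2k(t)z\prec h^3 .
\]

\textbf{2.} \emph{The echo.} Let $y=Ku^\flat$. Taylor's formula for $k$ gives, for $r\in[0,T]$,
\[
y(r)-k(r)m_0+k'(r)m_1\prec\int_0^\infty\tau^2\omega_h(\tau)\,d\tau+\int_r^\infty\omega_h(\tau)\,d\tau .
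\]
Consequently
\begin{equation}\label{e:y}
y-h^2\phi z\prec h^3+h^2\omega_h,\qquad\text{where }\ \phi(r)=k'(t)k(r)-k(t)k'(r).
\end{equation}
Note that $|\phi(r)|\le C|r-t|$ and $(M^*\phi)(t)=W(t)$.

\textbf{3.} \emph{The optimal pair.} By definition of $u^\flat$, we have $(I+M^*S)u^\flat=-M^*Nx+O(h^4)$ in the sup norm. So \eqref{e:opt} becomes
\[
(I+\cR)(\hat u-u^\flat)=-M^*Sy+O(h^4).
\]
We have both $y\prec1$ and $y\prec h^2(1+\omega_h)$. Moreover $M_+$, $M_+^*$ and $J_h$ map $1+\omega_h$ below $C(1+\omega_h)$, because $k$ is bounded. Writing $(I+\cR)^{-1}=I-\cR+\cR^2-(I+\cR)^{-1}\cR^3$ and using Lemma~\ref{l:inverse}, we get
\[
\hat u=u^\flat-M^*Sy+e+\rho,\qquad e\prec h^4(1+\omega_h),\qquad\sup\|\rho\|=O(h^4).
\]
By \eqref{e:y}, \eqref{e:frozen} and Lemma~\ref{l:negligible} with $t_0=t$,
\[
\hat u(t)=-h^2W(t)Qz+o(h^3).
\]
Here $\|Qz\|\ge c\|z\|_{-1}\ge c'h$, by Proposition~\ref{p:pdo}.

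On the other hand, $M(\hat u-\rho)\prec\omega_h+h^2|\phi|+h^3$ and $J_h|\phi|(t)=O(h^2)$. By \eqref{e:rule2} it follows that $\|\hat w(t)\|=O(h^{7/2})$. Since $W(t)\neq0$, inequality \eqref{e:dominated} fails as $h\to0$.

\textbf{4.} \emph{Positive kernels.} If $k>0$ and $\eta=k'/k$, then
\[
W(t)=k(t)\int_t^Tk(r-t)k(r)\big[\eta(t)-\eta(r)\big]dr .
\]
If $k$ is not an exponential, then $\eta$ is not constant, so its maximum or its minimum differs from $\eta(T)$. At a point of $[0,T)$ where this extremum is attained we have $W\ne0$. By continuity, $W\neq0$ on a nonempty open subset of $(0,T)$.
\end{proof}

\subsection{Proof of Corollary~\ref{c:main}}

(a) The Volterra operator $M^*$ is invertible, so $\kappa_1(t)\ne0$ on a set of Lebesgue points of positive measure. Fix such a $t$ and $q>7/2$. The sets $\{x:\|\psi(t)x\|_q\le n\}$ are closed, convex and symmetric. If one of them had an interior point, $\psi(t)$ would be bounded from $\cH$ to $H^q(\Gamma)$. Then $\sv_j(\psi(t))=O(\sigma_j^{-q})$, contrary to S1. The union of these sets over $n\in\mathbb N$ and rational $q>7/2$ is therefore meagre.

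(b) Let $k=0$ on $(0,a)$, with $0<a<T$. Then $P_0(T-a)=P^\circ(T-a)$, and so
\[
P_0(0)-P^\circ(0)=\big[P_0(0)-P_0(T-a)\big]-\big[P^\circ(0)-P^\circ(T-a)\big]=:X-X^\circ .
\]
Both $X$ and $X^\circ$ are nonnegative. By S3, $\sigma_j^6\sv_j(X)\to\|k\|_{L^2}^2/128$ and $\sigma_j^6\sv_j(X^\circ)\to0$. The min-max principle gives
\[
\sv_{j+i-1}(X)-\sv_i(X^\circ)\le\mu_j\le\sv_j(X).
\]
Take $i=\lceil\delta j\rceil$, let $j\to\infty$ and then $\delta\to0$.

(c) Put $c_n=\min\{n(b-a),T-a\}$. Since $T<2a$, induction gives
\[
\Sigma_{2n}=[0,c_n]\cup[a,a+c_{n+1}],\qquad\Sigma_{2n+1}=[0,c_{n+1}]\cup[a,a+c_{n+1}].
\]
The functions $\kappa_l$ are nonnegative and increase with $l$. If $\kappa_{2n}>0$ on $(a,a+c_{n+1})$, then $K^*\kappa_{2n}>0$ on $(0,c_{n+1})$, and hence $K\kappa_{2n+1}>0$ on $(a,a+c_{n+2})$. Thus $\kappa_{2n}>0$ in the interior of $\Sigma_{2n}$ for every $n$. The claim now follows from S1 and from S2 with $l=2n(t)$. \qed

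\appendix
\section{Some classical results}

The singular values of compact operators satisfy
\begin{equation}\label{e:fan}
\sv_{i+j-1}(X+Y)\le\sv_i(X)+\sv_j(Y),\qquad\sv_{i+j-1}(XY)\le\sv_i(X)\,\sv_j(Y).
\end{equation}
These inequalities and the following theorem of Ky Fan are in \cite[Chapter~II, \S2]{GK}.

\begin{lemma}\label{l:fan}
Let $\beta>0$. If $j^\beta\sv_j(X_0)\to c$ and $j^\beta\sv_j(X-X_0)\to0$, then $j^\beta\sv_j(X)\to c$.
\end{lemma}

The next lemma is the standard theorem on approximate identities \cite[Chapter~I, Theorem~1.25]{SW}, applied to $|\phi-\phi(t)|$.

\begin{lemma}\label{l:lebesgue}
Let $\omega\ge0$ be even, integrable and decreasing on $(0,\infty)$. If $t$ is a Lebesgue point of $\phi\in L^1(\mathbb R)$, then $\int\delta^{-1}\omega(r/\delta)|\phi(t-r)-\phi(t)|\,dr\to0$ as $\delta\to0$.
\end{lemma}

\begin{proposition}\label{p:pdo}
\leavevmode
\begin{enumerate}
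\item[(a)] For $i=0,1,2,3$, the operator $Q_i=D^*(-A)^{-i}D$ is a positive injective classical pseudodifferential operator on $\Gamma$. Its principal symbol is $\gamma_i|\xi|^{-1-2i}$, where
\[
\gamma_0=\tfrac12,\qquad\gamma_1=\tfrac18,\qquad\gamma_2=\tfrac1{16},\qquad\gamma_3=\tfrac5{128}.
\]
\item[(b)] Let $P$ be a positive injective classical pseudodifferential operator on $\Gamma$ with principal symbol $c|\xi|^{-\beta}$, where $c,\beta>0$. Then $P$ is an isomorphism from $H^q(\Gamma)$ onto $H^{q+\beta}(\Gamma)$ for every $q$. For real $\theta$, the power $P^\theta$ is classical, with principal symbol $c^\theta|\xi|^{-\beta\theta}$. Moreover $\sigma_j^\beta\,\sv_j(P)\to c$.
\end{enumerate}
\end{proposition}

Part (b) combines Seeley's theorem on powers \cite{Se} with the Weyl law \cite{Ho}, applied to $P^{-1}$. For (a), note that $Q_i=-\partial_\nu(-A)^{-i-1}D$ is the composition of a trace operator, Green operators and a Poisson operator. By the calculus of Boutet de Monvel \cite{BM} (see also \cite{Gr}), it is a classical pseudodifferential operator whose principal symbol is that of the model problem on the half line. In this model $-A$ is $|\xi|^2-\partial_y^2$ with the Dirichlet condition, and $D$ is multiplication by $e^{-|\xi|y}$. The sine transform then gives
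\[
\gamma_i=\frac2\pi\int_0^\infty\frac{\eta^2}{(1+\eta^2)^{i+2}}\,d\eta ,
\]
which has the stated values.

\begin{thebibliography}{99}

\bibitem{AB1} P. Acquistapace, F. Bucci, \emph{Riccati-based solution to the optimal control of linear evolution equations with finite memory}, arXiv:2303.05343.

\bibitem{AB2} P. Acquistapace, F. Bucci, \emph{Optimal synthesis control for evolution equations subject to nonlocal inputs}, arXiv:2407.15559.

\bibitem{AB3} P. Acquistapace, F. Bucci, \emph{Linear quadratic control of parabolic-like evolutions with memory of the inputs}, Rend. Lincei Mat. Appl. \textbf{36} (2025), 167--198; arXiv:2503.14046.

\bibitem{BM} L. Boutet de Monvel, \emph{Boundary problems for pseudo-differential operators}, Acta Math. \textbf{126} (1971), 11--51.

\bibitem{GK} I. C. Gohberg, M. G. Krein, \emph{Introduction to the Theory of Linear Nonselfadjoint Operators}, Amer. Math. Soc., 1969.

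\bibitem{Gr} G. Grubb, \emph{Singular Green operators and their spectral asymptotics}, Duke Math. J. \textbf{51} (1984), 477--528.

\bibitem{Ho} L. H\"ormander, \emph{The spectral function of an elliptic operator}, Acta Math. \textbf{121} (1968), 193--218.

\bibitem{LT} I. Lasiecka, R. Triggiani, \emph{Control Theory for Partial Differential Equations: Continuous and Approximation Theories, I}, Cambridge University Press, 2000.

\bibitem{LM} J.-L. Lions, E. Magenes, \emph{Non-Homogeneous Boundary Value Problems and Applications, I}, Springer, 1972.

\bibitem{Op} M. R. Opmeer, \emph{Decay of singular values of the Gramians of infinite-dimensional systems}, Proceedings of the European Control Conference, 2015.

\bibitem{Pa} L. Pandolfi, \emph{The quadratic regulator problem and the Riccati equation for a process governed by a linear Volterra integrodifferential equations}, arXiv:1610.07127.

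\bibitem{Se} R. T. Seeley, \emph{Complex powers of an elliptic operator}, Proc. Sympos. Pure Math. \textbf{10} (1967), 288--307.

\bibitem{SV} D. A. Souza, R. Vanlaere, \emph{Lack of null-controllability and of regularizing effect for the heat equation with space-dependent memory}, arXiv:2612.26463.

\bibitem{SW} E. M. Stein, G. Weiss, \emph{Introduction to Fourier Analysis on Euclidean Spaces}, Princeton University Press, 1971.

\bibitem{St} T. Stillfjord, \emph{Singular value decay of operator-valued differential Lyapunov and Riccati equations}, arXiv:1804.02197.

\bibitem{WZZ} G. Wang, Y. Zhang, E. Zuazua, \emph{Flow decomposition for heat equations with memory}, J. Math. Pures Appl. \textbf{158} (2022), 183--215.

\end{thebibliography}

\end{document}
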